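# Convex Problems of Lagrange Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Introduction

A convex problem of Lagrange asks for an arc in $R^n$, with given endpoints, that minimizes the integral of a convex function of state and velocity. The known duality theorems and normal necessary conditions rest on integrability bounds, regularity of the state constraints in time, interior points, and controllability. We show that all of these can be dropped, once the Lagrangian is restricted by certain constraints that every feasible arc already satisfies. Apart from convexity, we assume only measurability, lower semicontinuity, a compact time interval and a finite optimal value. The arcs may be absolutely continuous or of bounded variation. The restricted problem has a dual with no gap and with an optimal solution, and an arc is optimal if and only if it satisfies a Hamiltonian condition with cost multiplier one. The dual arc is locally of bounded variation on each of at most $n+1$ sets of times. Dualizing again gives a problem that always has solutions. Modulo a family of subspaces and countably many times, these are exactly the limits of the minimizing sequences of the original problem.

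## 1. Background

Let $L(t,x,v)$ be a *convex normal integrand* on $[t_0,t_1]\times R^n\times R^n$. That is, $L(t,\cdot,\cdot)$ is proper, convex and lower semicontinuous, and its epigraph is measurable in $t$. We use the standard facts on such integrands, including measurable selection and the normality of conjugates [14, Ch. 14]. The indicator and support function of a set $C$ are written $\delta(\cdot\,|C)$ and $\delta^*(\cdot\,|C)$. A sum or integral is $+\infty$ whenever its positive part is infinite.

The Hamiltonian and the dual Lagrangian are
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\},\qquad M(t,p,s)=\sup_{x,v}\{p\cdot v+s\cdot x-L(t,x,v)\}.\tag{1.1}$$
Let $X_L(t)$ and $P_L(t)$ be the closures of the projections of $\operatorname{dom}L(t,\cdot,\cdot)$ and $\operatorname{dom}M(t,\cdot,\cdot)$ on the first factor. Let $\mathcal A$ be the space of absolutely continuous arcs and $\mathcal B$ the space of arcs of bounded variation. If $\xi\,d\theta$ is the singular part of $dx$, put
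$$J_L(x)=\int L(t,x,\dot x)\,dt+\int\delta^*(\xi\,|P_L(t))\,d\theta .$$
When $\mathcal B$ is used, $P_L$ is taken to be Borel measurable, so that the last integral makes sense. The problem is
$$\text{minimize }J_L(x)\text{ over }\mathcal A\text{, or over }\mathcal B,\text{ subject to }x(t_0)=x_0,\ x(t_1)=x_1.\tag{1.2}$$

Rockafellar [1], extending [2] and [3], introduced an *extended Hamiltonian condition* for $x,p\in\mathcal B$. It requires that

- $(-\dot p,\dot x)\in\partial H(t,x,p)$ a.e.;
- $x(t\pm)\in X_L(t)$ and $p(t\pm)\in P_L(t)$;
- the singular part of $dp$ be normal to $X_L(t)$ at $x(t\pm)$, and that of $dx$ be normal to $P_L(t)$ at $p(t\pm)$.

His standing hypotheses $(S_1)$–$(S_3)$ are that $X_L$ and $P_L$ be upper semicontinuous, that they have nonempty interiors, and that $H(\cdot,x,p)$ be locally summable at interior points. He proved that the condition then characterizes optimality, provided that some absolutely continuous arc of finite cost stays in $\operatorname{int}X_L(t)$ and the endpoints are admissible and relatively interior to the attainable set.

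Pennanen and Perkkiö [4] weakened the continuity requirements, keeping assumptions of interiority and integrability. Particular degeneracies have their own theories, each with structural assumptions: endpoints on the boundary [5], nonregular mixed constraints [6], and differential-algebraic equations of higher index [7]. General convex conditions free of qualifications use sequences of approximate multipliers [8]. We know of no exact Hamiltonian characterization valid for every problem (1.2).

**Example 1.** On $[0,1]$, with $n=1$ and zero endpoints, let $L=-x$ if $0\le x\le1$ and $|v|\le\omega(x)$, and $L=+\infty$ otherwise. Take $\omega(x)=x\log(1/x)$ or $\omega(x)=\sqrt x$. In both cases $(S_1)$–$(S_3)$ hold, $\partial L(0,0)=(-\infty,-1]\times\{0\}$, and the normal cone to $\operatorname{dom}L$ at the origin is $(-\infty,0]\times\{0\}$.

In the first case $\int_0dx/\omega=\infty$, so the zero arc is the only feasible one. In the second it is not optimal, the solution being $x=\frac14\min(t,1-t)^2$. So no criterion using only subgradients and normals along the arc can be necessary and sufficient.

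In the second case, moreover, the condition of [1] forces $p$ to be continuous on $(0,1)$, with $p(\frac12)=0$ and $\dot p=-1-p/t$ for $t<\frac12$. Then $p=1/(8t)-t/2$ there, which is not in $\mathcal B$.

Thus one needs further information about feasibility, and a larger class of dual arcs. The only global information we use is the affine hull $A(t)$ of the values at time $t$ of the feasible arcs. We adjoin to $L$ the equations $x(t)\in A(t)$, their derivatives, and the requirement that the state be a limit of states through which short arcs of finite cost pass within these flats. Dual arcs may be unbounded near times where $\dim A(t)$ drops. The flats are defined through the feasible set, and we do not claim a procedure for computing them from $L$.

Restricting a convex program by its hidden equalities is the idea of facial reduction, due to Borwein and Wolkowicz [9]. In discrete time, supporting prices were constructed by Weitzman [10] and, relative to flats, by McKenzie [11]. Our Proposition 4 starts from an argument of that kind. Proposition 1 is in the tradition of the monotonicity theorems in Saks [12]. The use of a simplex of arcs in Proposition 6 is suggested by [1, Proposition 5].

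## 2. Stratified Arcs

Split each time $t\in[t_0,t_1]$ into two *instants* $t-<t+$. Let $\mathbb T$ be the resulting ordered set, which is compact in the order topology. The elements of $\mathcal B$, here called *ordinary arcs*, are the continuous functions of bounded variation on $\mathbb T$, with $x(t_0-)=x(t_0)$ and $x(t_1+)=x(t_1)$.

A *segment* is a closed interval of $\mathbb T$ that is also open, such as $[s+,u-]$ or $\mathbb T$. Segments form a base of the topology. Thus $\sigma\to t+$ means approach from the right and $\sigma\to t-$ approach from the left. In formulas at an instant $\tau=t\pm$, the sign $\pm$ is that of $\tau$. As with the half-open interval topology of the line, every subspace of $\mathbb T$ has the Lindelöf property.

A *stratification* is a lower semicontinuous function $d$ on $\mathbb T$ with finitely many integer values. Its level sets are the *strata*. A *junction* is an instant, other than $t_0-$ and $t_1+$, that is isolated in its stratum. There are only countably many junctions. A *$d$-arc*, on $\mathbb T$ or on a segment, is a function whose restriction to each stratum is continuous and locally of bounded variation. It need not be bounded.

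Each instant of a stratum $Z=\{d=k\}$ lies in a segment $I$ on which $d\ge k$, so that $Z\cap I$ is compact. Interpolating a $d$-arc $y$ linearly in $t$ across the gaps of $Z\cap I$ gives an ordinary arc. Countably many of the sets $Z\cap I$ cover $\mathbb T$. Hence $y(t-)=y(t+)$ for all but countably many $t$. We write $y(t)$ for $y(t+)$.

If an ordinary arc vanishes on a Borel set of times, the nonatomic part of its differential vanishes on that set [15, 3.92–3.93]. So the nonatomic differentials of the interpolants, restricted to the sets $Z\cap I$, fit together and depend only on $y$.

A *base measure* is a finite, nonnegative, nonatomic Borel measure $\theta$ on $[t_0,t_1]$. It *carries* $y$ if these restricted differentials are absolutely continuous with respect to $\theta$. Their density is then written $y'$, and the product rule holds $\theta$-a.e. Any countable family of $d$-arcs is carried by a single base measure.

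**Proposition 1.** *Let $g$ be a real $d$-arc on a segment, carried by $\theta$. Suppose that $g'\ge0$ $\theta$-a.e., that $g(t-)\le g(t+)$ whenever both are defined, and that at every junction*
$$\liminf_{\sigma\to\tau}\ \pm\,(g(\sigma)-g(\tau))\ge0.\tag{2.1}$$
*Then $g$ is nondecreasing.*

*Proof.* We show by downward induction on $k$ that $g$ is nondecreasing on every closed interval $I$ where $d\ge k$. This is vacuous for large $k$. Let $Z$ be the compact set $I\cap\{d=k\}$.

First let $\rho<\sigma$ in $I$ have no point of $Z$ strictly between them. We claim that $g(\rho)\le g(\sigma)$. By the hypothesis on jumps we may assume $\rho=s+$ and $\sigma=u-$, with $s<u$. By induction $g$ is nondecreasing on $[\rho,\sigma]\setminus Z$. If $\rho$ or $\sigma$ is in $Z$, it is a junction and (2.1) applies. This proves the claim.

Now interpolate $g|_Z$ linearly across the gaps of $Z$. The resulting ordinary arc has nonnegative jumps. Its nonatomic differential is nonnegative on $Z$ by hypothesis, and on the gaps by the claim. So $g$ is nondecreasing on $Z$, and by the claim on all of $I$. ∎

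## 3. Lagrange Functionals and Their Duals

We work in a class that contains (1.2) and is closed under duality. A *Lagrange functional* is given by data $(d,\mu,L,X,P,j,e)$:

- a stratification $d$ and a base measure $\mu$;
- a convex normal integrand $L$, measurable with respect to $\mu$;
- nonempty closed convex sets $X(t)$ and $P(t)$, Borel measurable in $t$;
- for every $t$, a convex function $j_t:R^n\times R^n\to(-\infty,+\infty]$;
- for every junction $\tau$, a convex function $e_\tau$, with values in $(-\infty,+\infty]$, on the germs of $d$-arcs at $\tau$. At other instants we put $e_\tau=0$.

A base measure is *admissible* if it has the form $\theta=\mu+\nu$ with $\nu\perp\mu$. Let $L_\theta$ equal $L$ for $\mu$-a.e. $t$, and equal $\delta(x|X(t))+\delta^*(v|P(t))$ for $\nu$-a.e. $t$. For a $d$-arc $y$ carried by $\theta$, put
$$J(y)=\int L_\theta(t,y,y')\,d\theta+\sum_tj_t(y(t-),y(t+))+\sum_\tau e_\tau(y)\tag{3.1}$$
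if $y(t)\in X(t)$ for all but countably many $t$, and $J(y)=+\infty$ otherwise. By homogeneity this does not depend on $\theta$. We may therefore *enlarge* $\mu$, replacing $(\mu,L)$ by $(\theta,L_\theta)$, without changing $J$.

The integrand and the summands in (3.1) are the *terms* of $y$. We place $j_t$ between $t-$ and $t+$, the term $e_{t-}$ just before $t-$, and $e_{t+}$ just after $t+$. The total of the terms between $\rho$ and $\sigma$ is written $J(y;\rho,\sigma)$.

The problem is to minimize $J$ over the $d$-arcs with prescribed values at $t_0-$ and $t_1+$. Such an arc is *feasible* if $J(y)<+\infty$. Problem (1.2) is the case
$$d=0,\qquad \mu=dt,\qquad X=R^n,\qquad j_t(a,b)=\delta^*(b-a\,|P(t)),$$
with $P=R^n$ for $\mathcal A$ and $P=P_L$ for $\mathcal B$.

**Reduction.** Fix a feasible arc $x^\circ$ with $J(x^\circ)$ finite. Let $F(\tau)$ be the convex set of values at $\tau$ of feasible arcs. Its affine hull $A(\tau)$ is the *flat* at $\tau$. Put $E(\tau)=A(\tau)-x^\circ(\tau)$, and let $\Pi(\tau)$ be the orthogonal projection on $E(\tau)$.

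A *local arc* is a $d$-arc $y$ on a segment, with $y(\tau)\in A(\tau)$ throughout, whose cost on that segment is less than $+\infty$. Let $C(\tau)$ be the convex set of values at $\tau$ of local arcs. Then $F(\tau)\subset C(\tau)\subset A(\tau)$. Put
$$\hat d=(n+1)d+\dim E,\qquad \hat X(t)=\operatorname{cl}C(t+),\qquad \hat P(t)=\operatorname{cl}\Pi(t)P(t).\tag{3.2}$$

**Proposition 2.** (a) *The function $\hat d$ is a stratification, every $d$-arc is a $\hat d$-arc, and $\Pi$ is a $\hat d$-arc.*

(b) *There is a countable family of feasible arcs whose values at each $\tau$ are dense in $F(\tau)$. There is likewise a countable family of local arcs whose values at each $\tau$ are dense in $C(\tau)$.*

*Proof.* Given $\tau$, let $W$ be a matrix whose columns are differences of feasible arcs and form a basis of $E(\tau)$ at $\tau$. They remain independent near $\tau$ on the $d$-stratum of $\tau$. So $\dim E$ is lower semicontinuous on each $d$-stratum, and $\hat d$ is lower semicontinuous. Each $\hat d$-stratum lies in a $d$-stratum. Near $\tau$ on its $\hat d$-stratum,
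$$\Pi=W(W^TW)^{-1}W^T.\tag{3.3}$$
This proves (a).

For (b), fix a $d$-stratum $Z$ and a rational open ball $U$. As $y$ ranges over the feasible arcs, or over the local arcs, the sets $\{\tau\in Z:y(\tau)\in U\}$ are open in $Z$. Countably many of them have the same union. Collect the corresponding arcs over all $Z$ and $U$. ∎

It follows that $\hat X$ and $\hat P$ are Borel measurable, and that $\hat X(t)\subset X(t)$ for all but countably many $t$. Enlarge $\mu$ to carry $x^\circ$ and $\Pi$. The *reduced Lagrangian* is
$$\hat L(t,x,v)=\begin{cases}L(t,x,v)&\text{if }x\in\hat X(t)\text{ and }(1-\Pi)(v-x^{\circ\prime})=\Pi'(x-x^\circ),\\ +\infty&\text{otherwise.}\end{cases}\tag{3.4}$$
Define $\hat L_\theta$ from $L_\theta$ in the same way. Differentiating $y-x^\circ=\Pi(y-x^\circ)$ shows that $\hat L_\theta=L_\theta$ a.e. along every local arc carried by $\theta$. Let $\hat H$ and $\hat M$ correspond to $\hat L$ as in (1.1).

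**The dual.** To *center* $J$ at $x^\circ$ is to substitute $x^\circ+y$ for $y$ and subtract from each term its value at $x^\circ$. The result is again a Lagrange functional. For a centered functional the endpoints are zero, all terms of the zero arc vanish, and $A=E$.

Let $J$ be centered. For $p\in E(t-)$ and $q\in E(t+)$, put
$$j_t^*(p,q)=\sup\{q\cdot b-p\cdot a-j_t(a,b):a\in C(t-),\ b\in C(t+)\},\tag{3.5}$$
and put $j_t^*=+\infty$ elsewhere. At each junction $\tau$ of $\hat d$, put
$$e_\tau^*(p)=\sup_y\Big\{\limsup_{\sigma\to\tau}\ \pm\big(p(\sigma)\cdot y(\sigma)-p(\tau)\cdot y(\tau)\big)-e_\tau(y)\Big\},\tag{3.6}$$
where $y$ ranges over the local arcs defined at $\tau$. These functions are convex.

The *dual functional* $J^*$ is the Lagrange functional with data $(\hat d,\mu,\hat M,\hat P,\hat X,j^*,e^*)$ and zero endpoints. A *dual arc* is a $\hat d$-arc with $p(\tau)\in E(\tau)$ throughout. Every arc feasible for $J^*$ is a dual arc. All terms of $J^*$ are nonnegative, as one sees by testing with the zero arc.

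If $\theta=\mu+\nu$ is admissible, then $\nu$-a.e. we have $\Pi'=0$ and
$$\hat L_\theta=\delta(x|\hat X)+\delta^*(v|P)+\delta(v|E).$$
Hence for $\theta$-a.e. $t$ the integrand of $J^*$ satisfies
$$\hat M_\theta(t,p,s)=\sup_{x,v}\{p\cdot v+s\cdot x-\hat L_\theta(t,x,v)\}\qquad(p\in E(t)).\tag{3.7}$$

**Theorem 1.** *Let $J$ be centered. On a segment, let $y$ be a local arc and $p$ a dual arc of finite dual cost. Then for $\rho<\sigma$ in that segment,*
$$J(y;\rho,\sigma)+J^*(p;\rho,\sigma)\ge p(\sigma)\cdot y(\sigma)-p(\rho)\cdot y(\rho).\tag{3.8}$$
*In particular, $J(y)+J^*(p)\ge0$ for feasible $y$ and $p$.*

*Proof.* Choose an admissible $\theta$ carrying $y$ and $p$. Take any absolutely summable system of terms majorizing those of $y$, and let $G$ be its running total. Let $G^*$ be the running total of the terms of $p$. Both have bounded variation and are continuous on the segment except at junctions. So $g=G+G^*-p\cdot y$ is a $\hat d$-arc.

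The three hypotheses of Proposition 1 follow from (3.7), (3.5) and (3.6) respectively. Thus $g$ is nondecreasing. Taking the infimum over majorants gives (3.8). ∎

## 4. Reduced Hamiltonian Condition

Let $x$ be feasible with $J(x)$ finite, and take $x^\circ=x$ in (3.4). We say that $x$ and a dual arc $p$ satisfy the *reduced Hamiltonian condition* if the following hold, where $\theta=\mu+\nu$ carries $p$.

**(4.1)** For $\mu$-a.e. $t$, $(-p',x')\in\partial\hat H(t,x,p)$.

**(4.2)** For all but countably many $t$, $p(t)\in\hat P(t)$. For $\nu$-a.e. $t$, $p'(t)$ is normal to $\hat X(t)$ at $x(t)$.

**(4.3)** For every $t$, the pair $(x(t-),x(t+))$ minimizes $j_t(a,b)+p(t-)\cdot a-p(t+)\cdot b$ over $C(t-)\times C(t+)$.

**(4.4)** At every junction $\tau$ of $\hat d$, each local arc $y$ defined at $\tau$ satisfies
$$\limsup_{\sigma\to\tau}\ \pm\big([p\cdot(y-x)](\sigma)-[p\cdot(y-x)](\tau)\big)\le e_\tau(y)-e_\tau(x).$$

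For problem (1.2) the strata are the level sets of $\dim A$, and the right side of (4.4) is zero. Condition (4.4) is then a transversality condition, imposed at the countably many instants next to which the flats have larger dimension.

**Theorem 2.** *Let $x$ be feasible with $J(x)$ finite, and center $J$ at $x$. A dual arc $p$ satisfies the reduced Hamiltonian condition with $x$ if and only if $J^*(p)=0$. In that case $x$ is optimal.*

*Proof.* The terms of $J^*$ are nonnegative. So $J^*(p)=0$ means that the constraint in $\hat P$ holds and every term vanishes.

The equation $\hat M(t,p,p')=0$ says that $(p',p)$ is a subgradient of $\hat L$ at $(x,x')$. This is equivalent to (4.1) by [13, Theorem 37.5]. The vanishing of the other terms is (4.2)–(4.4). Theorem 1 gives optimality. ∎

**Proposition 3.** *Consider (1.2) over $\mathcal B$ under $(S_1)$–$(S_3)$. On an open interval of times where $A(t\pm)=R^n$, the reduced condition is equivalent to the extended Hamiltonian condition of* [1].

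*Proof.* There are no junctions on this interval. Upper semicontinuity gives $C(t\pm)\subset X_L(t)$. By [1, Proposition 5], near any continuous selection of $\operatorname{int}X_L$ one has $L(t,y,B(t)y+b(t))\le\beta(t)$ with $B,b,\beta$ summable. Solutions of $\dot y=By+b$ then show that $\operatorname{int}X_L(t)\subset C(t\pm)$.

Thus $\hat X=X_L$, $\hat P=P_L$, and $\hat L=L$ Lebesgue-a.e. On the singular part of $\mu$ we have $\hat L=\delta(x|X_L)+\delta^*(v|P_L)$. By upper semicontinuity, (4.2) puts $p(t\pm)$ in $P_L(t)$ for every $t$. So (4.1) and (4.2) are the condition of [1] apart from atoms.

Write $r=\delta^*(\cdot\,|P_L(t))$, and let $\Delta$ denote the jump at $t$. Taking $a=b\in\operatorname{int}X_L(t)$ in (4.3) and passing to limits gives
$$\Delta p\cdot(a-x(t\mp))+[\,r(\Delta x)-p(t\pm)\cdot\Delta x\,]\le0\qquad\text{for all }a\in X_L(t).$$
The bracket is nonnegative, and the choice $a=x(t\mp)$ shows that it is zero. So $\Delta x$ is normal to $P_L(t)$ at $p(t\pm)$, and $\Delta p$ is normal to $X_L(t)$ at $x(t\pm)$. Conversely, these relations and the inequality $p(t+)\cdot(b-a)\le r(b-a)$ give (4.3). ∎

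**Example 2.** Condition (4.4) cannot be omitted. On $[0,1]$, with zero endpoints, let $m=t(1-t)$. Let $L=(x/m)^2$ if $v=x\dot m/m$, and $L=+\infty$ otherwise. The feasible arcs in $\mathcal A$ are $x=cm$, with cost $c^2$. Each satisfies (4.1)–(4.3) with $p=(2ct+\kappa)/m$ on $(0,1)$, for any $\kappa$. Condition (4.4) at $0+$ and $1-$ requires $\kappa=0$ and $2c+\kappa=0$, which selects the optimal arc.

Nor can the strata be assumed to be intervals. Under the single constraint $|x|\le\operatorname{dist}(t,Z)$, the flats are trivial exactly on an arbitrary closed set $Z$ containing the endpoints.

## 5. Analysis of Supports

In this section $J$ is centered and $\alpha=\inf J$ is finite. A *support* is a pair of functions $(p,c)$ on $\mathbb T$, with $p(\tau)\in E(\tau)$, $c$ real and $c(t_0-)=0$, such that
$$p(\sigma)\cdot y(\sigma)-p(\rho)\cdot y(\rho)\le J(y;\rho,\sigma)+c(\sigma)-c(\rho)\tag{5.1}$$
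for every local arc $y$ and all $\rho<\sigma$ in its segment. No regularity of $p$ is assumed. The *height* of the support is $c(t_1+)$.

By Theorem 1, a feasible dual arc and the running total of its terms form a support of height $J^*(p)$.

For any support, (5.1) forces the terms of each local arc $y$ to be summable. If $G_y$ is their running total, then
$$g_y=G_y+c-p\cdot y\tag{5.2}$$
is nondecreasing. Taking $y=0$ shows that $c$ is nondecreasing. Hence $p\cdot y$ has bounded variation. If $y$ is feasible and the height is at most $\gamma$, then
$$-J(y;\tau,t_1+)-\gamma\le p(\tau)\cdot y(\tau)\le J(y;t_0-,\tau)+\gamma.\tag{5.3}$$
Since $F(\tau)$ spans $E(\tau)$, this bounds $p(\tau)$ in terms of $\tau$ and $\gamma$.

**Proposition 4.** *There is a support of height at most $-\alpha$.*

*Proof.* Take a finite set of times containing $t_0$ and $t_1$. Let $\tau_0<\dots<\tau_m$ be the corresponding instants, called nodes.

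A *piece* from $s-$ to $s+$ is a pair in $E(s-)\times E(s+)$ with finite cost $j_s$. A piece from $s+$ to the next node $u-$ is a local arc on $[s+,u-]$. A *chain* has one piece between each two consecutive nodes. If its $i$-th piece runs from $b_{i-1}$ to $a_i$, its mismatches are $z_i=b_i-a_i\in E(\tau_i)$ for $0<i<m$.

Let $h(z)$ be the infimum of the costs of chains with mismatches $z$. Then $h$ is convex and $h(0)=\alpha$. Following one feasible arc up to $\tau_i$ and another afterwards produces any single mismatch in $F(\tau_i)-F(\tau_i)$. This set is a neighborhood of $0$ in $E(\tau_i)$. So $0$ is interior to $\operatorname{dom}h$, and $h$ is proper and has a subgradient there [13, Theorems 7.2 and 23.4]:
$$h(z)\ge\alpha-\sum p_i\cdot z_i,\qquad p_i\in E(\tau_i).$$

Put $p_0=p_m=0$. Let $\gamma_i$ be the supremum, over $i$-th pieces, of $p_i\cdot a_i-p_{i-1}\cdot b_{i-1}$ minus the cost of the piece. Then $\gamma_i\ge0$ and $\sum\gamma_i\le-\alpha$. Set $p(\tau_i)=p_i$ and $c(\tau_i)=\gamma_1+\dots+\gamma_i$, and let $p$ and $c$ vanish off the nodes.

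Now (5.1) holds whenever $\rho$ and $\sigma$ are nodes. Hence (5.3) holds at the nodes with $\gamma=-\alpha$. These pairs therefore form a pointwise bounded net, indexed by the finite sets of times. By Tychonoff's theorem it has a cluster point. Any two instants are eventually nodes, so the cluster point satisfies (5.1). ∎

**Proposition 5.** *A sequence of supports with bounded heights has a subsequence converging at every instant to a support.*

*Proof.* Apply Helly's theorem and a diagonal argument to the bounded monotone functions $c$ and $g_y$, for $y$ in the countable family of feasible arcs of Proposition 2. This can be done on the instants $t-$ and on the instants $t+$ in turn. Then each $p\cdot y$ converges everywhere. The values $y(\tau)$ span $E(\tau)$, so $p$ converges. Inequality (5.1) passes to the limit. ∎

The next result turns the integral inequality (5.1) into pointwise ones.

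**Proposition 6.** *Let $(p,c)$ be a support. After a change at countably many instants, $p$ is a dual arc with $J^*(p)\le c(t_1+)$. No change is needed if $p$ is already a $\hat d$-arc.*

*Proof.* With $W$ as in (3.3), $W^Tp$ has bounded variation. Since $p=\Pi p$, the function $p$ is locally of bounded variation on each $\hat d$-stratum.

At every instant that is not isolated in its stratum, replace $p$ and $c$ by their limits along the stratum. This changes only countably many values. It replaces each $g_y$ at such an instant by its one-sided limit, so $g_y$ remains nondecreasing. We now have a support of the same height in which $p$ and $c$ are $\hat d$-arcs.

*Jumps and junctions.* Let $a\in C(t-)$ and $b\in C(t+)$, with $j_t(a,b)<+\infty$. Local arcs through $a$ and $b$ can be joined across $t$. So (5.1) gives
$$j_t^*(p(t-),p(t+))\le c(t+)-c(t-).\tag{5.4}$$
At a junction, passing to the limit in (5.1) gives
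$$e_\tau^*(p)\le\lim_{\sigma\to\tau}|c(\sigma)-c(\tau)|.\tag{5.5}$$

*The integrand.* Let $\mathcal Y$ be the countable family of local arcs of Proposition 2. Let $\theta$ be any admissible measure carrying $p$, $c$ and $\mathcal Y$. Put
$$f(t,x,v)=\hat L_\theta(t,x,v)+c'(t)-p'(t)\cdot x-p(t)\cdot v.$$
For every local arc $y$ carried by $\theta$,
$$f(t,y,y')=g_y'\ge0\qquad\theta\text{-a.e.}\tag{5.6}$$
We claim that $f(t,\cdot,\cdot)\ge0$ for $\theta$-a.e. $t$. By (3.7), this says that
$$\hat M_\theta(t,p,p')\le c'\qquad\theta\text{-a.e.}\tag{5.7}$$

Suppose not. Then there are measurable $\xi,v$ with $f(t,\xi(t),v(t))<0$ on a set $B$ of positive measure. We shrink $B$ several times, always keeping its measure positive.

For each $t$, some $y\in\mathcal Y$ has $y(t)\in\operatorname{ri}\hat X(t)$. Moving $(\xi,v)$ slightly towards $(y,y')$, we may assume that $\xi(t)\in\operatorname{ri}\hat X(t)$ on $B$.

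The family $\mathcal Y$ is countable and has dense values. So we may assume that $\dim E=k$ on $B$, and that there are fixed $z_0,\dots,z_k\in\mathcal Y$, defined on a common segment containing $B$, whose values are affinely independent on $B$ and satisfy
$$\xi=\sum a_iz_i,\qquad a_i(t)>0,\qquad \sum a_i=1.$$
By (3.4), $v-\sum a_iz_i'$ lies in $E$. Hence there are measurable $b_i$ with
$$v=\sum a_iz_i'+\sum b_iz_i,\qquad\sum b_i=0.$$

We may also assume that, for constants $\varepsilon,\gamma>0$,
$$f(t,\xi,v)\le-\varepsilon,\qquad f(t,z_i,z_i')\le\gamma,\qquad L_\theta(t,\xi,v)\le\gamma,\qquad |b_i|\le\gamma\qquad\text{on }B.$$
Fix $\kappa\in(0,1)$ with $(1-\kappa)\gamma<\kappa\varepsilon$. Since $a_i>\kappa a_i$, a further shrinking gives a rational point $\lambda^\circ$ of the unit simplex and an $\eta>0$ with $\lambda_i^\circ\ge\kappa a_i+\eta$ on $B$. Finally, as $\theta$ is nonatomic, we may take $B$ compact, free of the times of junctions, and such that $0<\gamma\,\theta(B)<\eta$.

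Define
$$\lambda(t)=\lambda^\circ+\kappa\int_{B\cap[t_0,t]}b\,d\theta,\qquad y=\sum\lambda_iz_i.$$
The function $\lambda$ is continuous, stays in the simplex, and is constant near each junction. On $B$ it satisfies $\lambda_i\ge\kappa a_i$.

By convexity, the jump terms of $y$, its junction terms, and its integrand off $B$ are bounded above by convex combinations of those of the $z_i$. On $B$,
$$(y,y')=\kappa\,(\xi,v)+\sum(\lambda_i-\kappa a_i)(z_i,z_i'),$$
which is again a convex combination. The constraints $y\in E$ and $y\in X$ are inherited from the $z_i$. Thus $y$ is a local arc carried by $\theta$. But $f(t,y,y')\le-\kappa\varepsilon+(1-\kappa)\gamma<0$ on $B$, contrary to (5.6). This proves (5.7).

*The dual state constraint.* Suppose the Borel set $\{t:p(t)\notin\hat P(t)\}$ were uncountable. It would contain uncountably many disjoint Cantor sets, and one of them would be $\mu$-null. We could then choose $\theta=\mu+\nu$ with $\nu$ charging that set. There $\hat M_\theta(t,p,p')=+\infty$, contrary to (5.7).

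Adding (5.4), (5.5) and the integral of (5.7) now bounds $J^*(p)$ by the total increase of $c$. ∎

## 6. Duality, Necessity and Existence

**Theorem 3.** *Let $J$ be a centered Lagrange functional with finite infimum. Then the dual problem has a solution, and*
$$\min J^*=-\inf J.$$

*Proof.* Propositions 4 and 6 give a dual arc with $J^*(p)\le-\inf J$. Theorem 1 gives the reverse inequality for every dual arc. ∎

**Theorem 4.** *Let $J$ be any Lagrange functional, and let $x$ be feasible with $J(x)$ finite. Then $x$ is optimal if and only if it satisfies the reduced Hamiltonian condition with some dual arc. In particular, this holds for problem (1.2), over $\mathcal A$ or over $\mathcal B$, with arbitrary endpoints.*

*Proof.* Center $J$ at $x$. If $x$ is optimal, then $\inf J=0$, and Theorem 3 gives $p$ with $J^*(p)=0$. Both implications now follow from Theorem 2. ∎

For (1.2) over $\mathcal A$ we can keep $\mu=dt$, by (3.3), and $\hat P=E$. Theorem 4 then takes the following form.

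**Corollary 1.** *Let $L$ be any convex normal integrand, and let $x\in\mathcal A$ have finite cost. Then $x$ is optimal in $\mathcal A$ for its endpoints if and only if there is $p$ on $\mathbb T$, with values in $E$, continuous and locally of bounded variation on each set $\{\dim A=k\}$, such that*

- $(-\dot p,\dot x)\in\partial\hat H(t,x,p)$ *a.e.;*
- *the nonatomic singular part of $dp$ is normal to $\hat X(t)$ at $x(t)$;*
- *each jump $p(t+)-p(t-)$ is normal to $C(t-)\cap C(t+)$ at $x(t)$;*
- *(4.4) holds with right side zero.*

The multipliers of the classical dual problem may diverge. When that problem has no gap, they can do so only in directions normal to the flats.

**Corollary 2.** *Let (1.2) over $\mathcal A$ have finite value. Let $q_m\in\mathcal A$ be such that $x_1\cdot q_m(t_1)-x_0\cdot q_m(t_0)-J_M(q_m)$ tends to that value. Then a subsequence of $\Pi q_m$ converges everywhere. Off a countable set, its limit agrees with a minimizer of $J^*$.*

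*Proof.* Center at $x^\circ$. For $q\in\mathcal A$ with $J_M(q)<+\infty$, let $c_q$ be the integral from $t_0$ of
$$M(t,q,\dot q)+L(t,x^\circ,\dot x^\circ)-\tfrac{d}{dt}(q\cdot x^\circ).$$
By (1.1), $(\Pi q,c_q)$ is a support. For $q=q_m$ the heights tend to $-\inf J$. Apply Propositions 5 and 6 and Theorem 3. ∎

The original problem need not have a solution. But $J^*$ is itself a Lagrange functional with finite infimum, so the construction can be repeated.

Let $J$ be centered with $\alpha=\inf J$ finite, and let $p$ minimize $J^*$. Let $K$ be $J^*$ centered at $p$. Its flats are subspaces $D(\tau)\subset E(\tau)$, which do not depend on $p$. Let $Q(\tau)$ be the orthogonal projection on $D(\tau)$, and put
$$\tilde J=\alpha+K^*.$$
This is a functional of the form (3.1), up to a constant, on stratified arcs with values in $D$.

**Theorem 5.** *Let $J$ be any centered Lagrange functional with finite infimum $\alpha$.*

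(a) *One has $\tilde J(Qy)\le J(y)$ for every feasible $y$, and $\min\tilde J=\alpha$. The minimizers are the arcs $x$ that satisfy, together with $p$, the reduced Hamiltonian condition for $J^*$, with $p$ in the role of the primal arc.*

(b) *Every feasible sequence $y_m$ with $J(y_m)$ bounded has a subsequence along which $Qy_m$ converges everywhere. Off a countable set, the limit agrees with an arc $x$ such that $\tilde J(x)\le\liminf J(y_m)$.*

(c) *If $\tilde J(x)<+\infty$, there are feasible arcs $y_m$ such that $Qy_m\to x$ off a countable set and $\limsup J(y_m)\le\tilde J(x)$.*

*Thus, up to changes on countable sets, the minimizers of $\tilde J$ are exactly the limits of the projected minimizing sequences of $J$.*

*Proof.* Let $c$ be the running total of the terms of $p$. For feasible $y$, form $g_y$ as in (5.2). If $w$ is a local arc of $K$, apply Theorem 1 to $y$ and $p+w$. The resulting inequality says that $(Qy,g_y)$ is a support for $K$, of height $J(y)-\alpha$.

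Since $Qy$ is already a dual arc for $K$, Proposition 6 gives $\tilde J(Qy)\le J(y)$. The rest of (a) follows from Theorems 2 and 3 applied to $K$. Propositions 5 and 6 give (b).

For (c), let $k_t$ be the jump costs of $K$. Let $w_1,w_2,\dots$ be the feasible arcs of $K$ given by Proposition 2. Call $t\in(t_0,t_1)$ *regular* if $x$ and all the $w_l$ have no jump at $t$, and their jump terms at $t$, in $K^*$ and $K$ respectively, are zero. All but countably many times are regular. At a regular time,
$$k_t(a,b)\ge x(t)\cdot(b-a)\qquad\text{for all }a,b\in D(t).\tag{6.1}$$
Indeed, some $w_l(t)$ is interior, relative to $D(t)$, to the sets of feasible values of $K$ at $t-$ and at $t+$. The difference of the two sides of (6.1) is convex. By (3.5) it is nonnegative near $(w_l(t),w_l(t))$, and it vanishes at that point. So it is nonnegative everywhere on $D(t)\times D(t)$.

Fix regular times $s_1,\dots,s_r$ and vectors $\eta_i\in D(s_i)$. Suppose that
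$$\beta=\inf_y\Big\{J(y)-\sum\eta_i\cdot y(s_i+)\Big\}$$
is finite. We show that
$$\beta\le\tilde J(x)-\sum\eta_i\cdot x(s_i).\tag{6.2}$$

Put the linear terms into the jump costs. This gives a centered Lagrange functional with the same feasible and local arcs as $J$. Let $K^\eta(w)$ be $K(w)$ with its jump term at each $s_i$ replaced by $k_{s_i}(w(s_i-),w(s_i+)+\eta_i)$. By (3.5) and Theorem 3, the perturbed problem has a dual solution $p+w$ with
$$K^\eta(w)=\alpha-\beta.$$

We check that $w$ has values in $D$. Consider the convex set of those $\zeta\in\prod D(s_i)$ for which $K^\zeta(\bar w)<+\infty$ for some $D$-valued $\bar w$. Switching between feasible arcs of $K$, as in Proposition 4, shows that this set is a neighborhood of $0$. Choose $\bar w$ for $\zeta=-\varepsilon\eta$, with $\varepsilon>0$ small. By convexity $(\varepsilon w+\bar w)/(1+\varepsilon)$ is feasible for $K$. So it is $D$-valued, and hence so is $w$.

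Thus $w$ is a local arc of $K$ on each of the segments into which the $s_i$ divide $\mathbb T$. Apply Theorem 1 to $w$ and $x$ on these segments, apply (6.1) at the $s_i$, and add. The result is
$$K^\eta(w)+K^*(x)\ge\sum\eta_i\cdot x(s_i),$$
which is (6.2).

The function $\varphi(z)=\inf\{J(y):Qy(s_i+)=z_i\text{ for all }i\}$ is proper and convex on $\prod D(s_i)$. By (6.2), its closure at $(x(s_i))_i$ is at most $\tilde J(x)$. Let the $s_i$ run through a dense sequence of regular times. We obtain feasible $y_m$ with $\limsup J(y_m)\le\tilde J(x)$ and $Qy_m(s_i+)\to x(s_i)$ for every $i$.

By Proposition 5 we may assume that $Qy_m$ converges everywhere to the first component $\bar x$ of a support for $K$. For each $l$, the functions $w_l\cdot\bar x$ and $w_l\cdot x$ have bounded variation and agree at a dense set of times. So they agree off a countable set. Since the $w_l(\tau)$ span $D(\tau)$, we have $\bar x=x$ off a countable set. ∎

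For (1.2) over $\mathcal A$, the approximating arcs in Theorem 5(c) are absolutely continuous. In that case the proof of Corollary 2 also shows that $\Pi q$ is feasible for $J^*$ whenever $q\in\mathcal A$ and $J_M(q)<+\infty$. If, for instance, $L(t,x,v)\ge\varepsilon|v|-\gamma(t)$ with $\varepsilon>0$ and $\gamma$ summable, every constant $q$ with $|q|\le\varepsilon$ qualifies. Then $D=E$, and the projection $Q$ discards nothing.
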